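# From Tracked Subspaces to State-Space Models: Sharp Stability of Realization on the Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace trackers describe a linear time-varying system by a sequence of estimated trajectory subspaces. A generic sequence of this kind does not come from any system of the intended order, and the usual bounds for extracting a state-space model involve condition numbers that can be exponential in the order. We prove that, measured on the Grassmannian, this extraction is uniformly well conditioned. If subspaces of $L$-sample windows agree on their overlaps up to $\varepsilon\le 1/(6L)$, then they lie within chordal distance $6L\varepsilon$ of the windows of a single state-space system of the intended order. The constant is independent of the order and of the numbers of inputs and outputs. No stability, controllability or observability margin is needed. In particular, every slowly drifting behavior is close to a time-invariant one. We also show that the time-invariant behaviors and their limits form a manifold of reach at least $1/(6L)$, and we give an algorithm that finds an almost nearest point on it from any sufficiently close estimate. This transfers subspace tracking guarantees to state-space models. The orders $L$ and $1/L$ are optimal, as is the order $L\log L$ that we obtain for the gap metric.

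## I. Introduction

Behavioral systems theory identifies a linear system with its set of trajectories [1]. Over a finite window this set is a subspace, and much of data-driven control works with that subspace directly [2]. Model error then becomes a distance on a Grassmann manifold [3], [4], [5]. Sasfi, Padoan, Markovsky and Dörfler [6] used this viewpoint to identify linear time-varying (LTV) systems online. Assuming that the window subspace moves by at most $c$ per step, their GREAT algorithm keeps an estimate inside an explicit tube around it. Later work treats robust tracking [7], unknown dimension [8] and the sensitivity of the resulting predictor [9].

These results leave open how such subspaces relate to dynamical systems. The estimates need not be causal, and consecutive estimates need not agree where their windows overlap. Even the true window of an LTV system is generally not the window of a linear time-invariant (LTI) system. It is argued in [6] that slowly varying matrices lead to small $c$, and that comparable tracking guarantees are hard to obtain for parametric models. Does small $c$ conversely imply that a good frozen model exists? Can a tracked subspace be turned into a state-space model without losing its guarantee?

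The classical conversion solves a shift equation in the least-squares sense, as in ESPRIT [10] and subspace identification [11]. Its error analysis concerns poles or system matrices. The bounds involve the smallest singular value of a Hankel, observability or Vandermonde matrix [12], [13], [14], which can be exponentially small in the order. Frozen-time analysis, in turn, usually starts from a given family of stable realizations; see, e.g., [15]. Exact time-varying realization is classical [16]. To our knowledge, none of this literature gives a bound that is uniform over all systems.

We show that such bounds exist and determine their order.

1. A computable overlap mismatch determines the distance from a sequence of subspaces to the systems of a given order. The factor lost is $O(L)$ in the chordal metric and $O(L\log L)$ in the gap metric (Theorem 1). In particular, drift $c$ implies a frozen LTI model within $O(Lc)$.
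2. The closure of the set of LTI behaviors has reach at least $1/(6L)$, including at uncontrollable systems and at limits of nearly unobservable ones (Theorem 2).
3. One least-norm problem and one linear fixed-point equation produce an almost nearest LTI behavior (Theorem 3). A sufficiently thin tube of radius $r$ for subspaces yields a tube of radius $1.1r+17Lc$ for state-space models.

Examples show that the orders $L$, $L\log L$, $Lc$ and $1/L$ cannot be improved.

Two ingredients have precedents. The smoothness of the compactified set of LTI systems is known from algebraic geometry. Strømme [17] embedded the relevant Quot scheme in a product of two Grassmannians, and Ravi and Rosenthal [18] interpreted it in systems theory. Our contribution there is metric. The device of undoing a perturbation of a structured matrix pencil by an equivalence close to the identity comes from backward error analysis of polynomial eigenvalue problems [19], [20], [21]. We extend it to time-varying pencils and apply it to the shift on the whole signal space. That shift does not depend on the unknown system, which is why our constants do not either.

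Section II collects preliminaries and Section III states the problem. Section IV contains the results, Section V the matching lower bounds, and Section VI the conclusions. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Frobenius norm of a tuple of matrices is the root of the sum of their squared norms. For $\ast\in\{2,\infty\}$, the symbol $\|\cdot\|_\ast$ means $\|\cdot\|_F$ if $\ast=2$ and $\|\cdot\|$ if $\ast=\infty$. A dagger denotes the pseudoinverse.

### B. Subspaces

The set of $d$-dimensional subspaces of $\mathbb R^n$ is $\operatorname{Gr}(n,d)$. For a subspace $\mathbf U$, the matrices $U$ and $U_\perp$ are orthonormal bases of $\mathbf U$ and of its orthogonal complement, and $P_{\mathbf U}$, $P_{\mathbf U}^\perp$ are the corresponding projections. The chordal ($\ast=2$) and gap ($\ast=\infty$) metrics are
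$$d_\ast(\mathbf U,\mathbf U')=\|P_{\mathbf U'}^\perp U\|_\ast .$$
If $I+\xi$ is invertible and $\mathbf U'=(I+\xi)\mathbf U$, then $P_{\mathbf U'}^\perp U=-P_{\mathbf U'}^\perp\xi U$. Hence
$$d_\ast\big(\mathbf U,(I+\xi)\mathbf U\big)\le\|\xi\|_\ast. \tag{1}$$

Every subspace at distance less than one from $\mathbf U$ is a graph $\mathbf U[Y]=\operatorname{im}(U+U_\perp Y)$. The singular values of $Y$ are the tangents of the principal angles. Orthonormal bases of $\mathbf U[Y]$ and of its complement are
$$(U+U_\perp Y)(I+Y^\top Y)^{-1/2},\qquad (U_\perp-UY^\top)(I+YY^\top)^{-1/2}. \tag{2}$$
Consequently,
$$d_\ast(\mathbf U[Y],\mathbf U[Y'])=\big\|(I+YY^\top)^{-1/2}(Y'-Y)(I+Y'^\top Y')^{-1/2}\big\|_\ast\le\|Y'-Y\|_\ast. \tag{3}$$

### C. Grassmannian geometry

We embed pairs of subspaces $\mathbf Z=(\mathbf U,\mathbf V)$ in a Euclidean space by $\mathbf Z\mapsto(P_{\mathbf U},P_{\mathbf V})/\sqrt2$. The Euclidean distance is then
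$$d_2(\mathbf Z,\mathbf Z')=\big(d_2(\mathbf U,\mathbf U')^2+d_2(\mathbf V,\mathbf V')^2\big)^{1/2}.$$

The *reach* of a compact submanifold $\mathcal S$ is the supremum of the $\tau$ such that every point at distance less than $\tau$ from $\mathcal S$ has a unique nearest point in $\mathcal S$. We use two results of Federer [22, Thms. 4.18 and 4.8(8)]. First, the reach is at least $\tau$ if and only if
$$\operatorname{dist}(z'-z,\,T_z\mathcal S)\le\frac{\|z'-z\|^2}{2\tau}\qquad\text{for all }z,z'\in\mathcal S. \tag{4}$$
Second, in that case the nearest-point map is $2$-Lipschitz on the points within $\tau/2$ of $\mathcal S$.

## III. Problem setup

### A. Problem formulation

Fix $m\ge0$ inputs, $p\ge1$ outputs, a window of $L\ge1$ samples and an order $0\le k\le pL$. Put $q=m+p$ and $d=mL+k$. A *system* $\mathcal B$ is a model
$$x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t,\qquad x_t\in\mathbb R^k,\quad t\in\mathbb Z,$$
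whose $L$-step observability matrices have full column rank. We impose no bounds on these matrices or on their singular values.

Let $\mathcal B_t^n\subseteq\mathbb R^{qn}$ be the space of trajectories $(w_t,\dots,w_{t+n-1})$, where $w_s=(v_s,y_s)$ and $x_t$ is arbitrary. Then
$$\mathbf Z_t(\mathcal B):=(\mathcal B_t^L,\mathcal B_t^{L+1})\in\mathbb G:=\operatorname{Gr}(qL,d)\times\operatorname{Gr}(q(L+1),d+m).$$
The matrices $S_0=[I_{qL}\ \ 0]$ and $S_1=[0\ \ I_{qL}]$ delete the last and the first of $L+1$ samples. We call a sequence $(\mathbf U_t,\mathbf V_t)\in\mathbb G$ *consistent* if
$$S_0\mathbf V_t\subseteq\mathbf U_t,\qquad S_1\mathbf V_t\subseteq\mathbf U_{t+1}\qquad\text{for all }t.$$
The windows of a system are consistent. Those of an LTI system lie in the compact set
$$\mathcal S=\{(\mathbf U,\mathbf V)\in\mathbb G:\ S_0\mathbf V\subseteq\mathbf U,\ S_1\mathbf V\subseteq\mathbf U\}.$$

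The *mismatch* of $\mathbf U,\mathbf U'\in\operatorname{Gr}(qL,d)$ is
$$e_\ast(\mathbf U,\mathbf U')=\min_{V^\top V=I_{d+m}}\left\|\begin{bmatrix}P_{\mathbf U}^\perp S_0\\ P_{\mathbf U'}^\perp S_1\end{bmatrix}V\right\|_\ast . \tag{5}$$
One singular value decomposition computes it. It vanishes for consecutive windows of a system.

**Problem 1.** Given subspaces with small mismatch, find a system of order $k$ whose windows are close to them, and an LTI system if the subspaces are constant. The error bound should depend only on $L$ and the mismatch.

### B. Motivating application: online identification

Under the drift bound $d_2(\mathcal B_t^L,\mathcal B_{t+1}^L)\le c$ and conditions on noise, excitation and initialization, GREAT returns estimates $\hat{\mathbf U}_t$ with explicit bounds on $d_2(\hat{\mathbf U}_t,\mathcal B_t^L)$ [6, Thm. 1]. Our $L$ corresponds to $L+1$ there. In the airplane example of [6], the estimates range over a Grassmannian of dimension $351$, whereas LTI models of that order have $qk+mp=15$ free parameters. A solution of Problem 1 gives an actual model with a certified window error, to which observer design and state feedback can be applied.

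## IV. Realization with guarantees

### A. Correcting the shift equations

Almost consistent subspaces are exactly consistent for slightly perturbed shift matrices. We remove that perturbation by changing coordinates in the whole window space. The linearized problem has an explicit solution. Define
$$K_2=\sqrt8\,L,\qquad K_\infty=6L\log_2(2L).$$

**Lemma 1 (Linear shift equations).** There is a linear map $\mathcal R$, commuting with time shifts, that assigns to matrices $G_t^i\in\mathbb R^{qL\times q(L+1)}$ a solution $(\xi_t,\eta_t)$ of
$$S_i\xi_t-\eta_{t+i}S_i=G_t^i,\qquad i\in\{0,1\},\quad t\in\mathbb Z. \tag{6}$$
This solution satisfies $\|\xi_t\|_\ast,\|\eta_t\|_\ast\le K_\ast\sup_{s,i}\|G_s^i\|_\ast$.

**Lemma 2 (Exact correction).** Let $V_t$ have orthonormal columns, and let $U_t,E_t^0,E_t^1$ be arbitrary matrices of compatible sizes. Suppose that
$$\|S_iV_t-U_{t+i}E_t^i\|_\ast\le\epsilon\quad\text{for all }t,i,\qquad K_\ast\epsilon<\tfrac12 .$$
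Then there are $\xi_t,\eta_t$ with $\|\xi_t\|_\ast,\|\eta_t\|_\ast\le2K_\ast\epsilon<1$ such that
$$S_i(I+\xi_t)V_t=(I+\eta_{t+i})U_{t+i}E_t^i\qquad\text{for all }t,i. \tag{7}$$
If the data do not depend on $t$, neither do $\xi_t$ and $\eta_t$.

The coefficients $E_t^i$ are left unchanged. By (1), each subspace moves by at most $2K_\ast\epsilon$. In the chordal metric a pair therefore moves by at most $8L\epsilon$.

**Lemma 3 (Realization).** Every consistent sequence is a limit, uniformly in $t$, of window sequences of systems. A constant one is a limit of windows of LTI systems.

Thus $\mathcal S$ is the closure of the set of LTI behaviors. Any point of $\mathcal S$ obtained below can be replaced by an arbitrarily close state-space model, and the proof of Lemma 3 constructs its matrices. We can now solve Problem 1.

**Theorem 1 (Stability of realization).** Let $\{\hat{\mathbf U}_t\}_{t\in\mathbb Z}$ be any sequence in $\operatorname{Gr}(qL,d)$, and put
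$$\varepsilon_\ast=\sup_t e_\ast(\hat{\mathbf U}_t,\hat{\mathbf U}_{t+1}),\qquad \delta_\ast=\inf_{\mathcal B}\ \sup_t d_\ast(\hat{\mathbf U}_t,\mathcal B_t^L).$$
Then $\delta_\ast\ge\varepsilon_\ast/\sqrt2$, and
$$\delta_\infty\le12L\log_2(2L)\,\varepsilon_\infty,\qquad\qquad \delta_2\le6L\,\varepsilon_2\quad\text{if }\varepsilon_2\le\frac1{6L}.$$
If the sequence is constant, the same bounds hold with the infimum restricted to LTI systems.

Theorem 1 does not require slow variation. For slowly varying systems, it relates Grassmannian drift to frozen models in both directions.

**Corollary 1 (Frozen models).** Let $c\le1/(6L)$.

1. If a system satisfies $d_2(\mathcal B_t^L,\mathcal B_{t+1}^L)\le c$ at time $t$, then $\operatorname{dist}(\mathbf Z_t(\mathcal B),\mathcal S)\le8Lc$.
2. If $(\mathbf U_t,\mathbf V_t)\in\mathcal S$ and $d_2(\mathbf U_t,\mathbf U_{t+1})\le c$ for all $t$, then the sequence $\{\mathbf U_t\}$ has $\delta_2\le6Lc$.

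*Proof.* For the first claim, let $(\mathbf U,\mathbf V)=\mathbf Z_t(\mathcal B)$. Then $P_{\mathbf U}^\perp S_0V=0$. Also $\|P_{\mathbf U}^\perp S_1V\|_F\le c$, because $S_1\mathbf V\subseteq\mathcal B_{t+1}^L$. Apply Lemma 2 to the constant data $U$, $V$, $E^i=U^\top S_iV$. For the second claim, inserting $V_t$ in (5) gives $\varepsilon_2\le c$. ∎

### B. Geometry of the time-invariant behaviors

Fix $\mathbf Z=(\mathbf U,\mathbf V)\in\mathbb G$ and partition the shifts as
$$[U\ \ U_\perp]^\top S_i\,[V\ \ V_\perp]=\begin{bmatrix}E_i&N_i\\R_i&F_i\end{bmatrix},\qquad i=0,1.$$
For $\zeta=(X,Y)$, write $\mathbf Z[\zeta]=(\mathbf U[Y],\mathbf V[X])$, and define
$$R=(R_i)_i,\qquad \mathcal D\zeta=(F_iX-YE_i)_i,\qquad Q(\zeta)=(YN_iX)_i.$$
By (2), $\mathbf Z[\zeta]\in\mathcal S$ if and only if
$$\Phi(\zeta):=R+\mathcal D\zeta-Q(\zeta)=0. \tag{8}$$
For arbitrary $\zeta$, (2) also gives
$$\|P_{\mathbf U[Y]}^\perp S_iP_{\mathbf V[X]}\|_F\le\|\Phi(\zeta)_i\|_F. \tag{9}$$

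Equation (8) has the form used by Stewart [23] for deflating subspaces. There, the smallest singular value of $\mathcal D$ measures spectral separation and can be arbitrarily small. Here it has a universal lower bound.

**Lemma 4 (Uniform separation).** If $6L\|R\|_F<1$, then $\mathcal D$ is onto and
$$\|\mathcal D^\dagger\|\le\frac{4L}{1-6L\|R\|_F}.$$

**Theorem 2 (Reach).** For all $m,p,k,L$, the set $\mathcal S$ is a smooth compact manifold of dimension $qk+mp$ whose reach is at least $1/(6L)$.

**Corollary 2 (Slow frozen path).** Suppose that $d_2(\mathbf Z_t(\mathcal B),\mathbf Z_{t+1}(\mathcal B))\le c\le1/(100L^2)$ for all $t$. Then each $\mathbf Z_t(\mathcal B)$ has a unique nearest point $\bar{\mathbf Z}_t\in\mathcal S$, and
$$d_2(\mathbf Z_t(\mathcal B),\bar{\mathbf Z}_t)\le8Lc,\qquad d_2(\bar{\mathbf Z}_t,\bar{\mathbf Z}_{t+1})\le2c.$$

This follows from Corollary 1 and the Lipschitz property in Section II-C, since $8Lc<1/(12L)$. A slowly drifting behavior therefore has a canonical, slowly moving LTI approximation.

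### C. Tracking with state-space models

Applied directly to a noisy estimate, Lemma 2 may amplify the error by a factor of order $L$. One Gauss–Newton step beforehand removes this amplification.

> **Algorithm 1: Rounding to an LTI behavior**
>
> **Input:** a pair $\mathbf Z\in\mathbb G$.
>
> 1. Compute $\zeta=-\mathcal D^\dagger R$ and set $(\mathbf U',\mathbf V')=\mathbf Z[\zeta]$.
> 2. Compute $(\xi,\eta)$ from Lemma 2 for the constant data $U'$, $V'$, $E^i=U'^\top S_iV'$.
>
> **Output:** $\mathbf Z^\natural=((I+\eta)\mathbf U',(I+\xi)\mathbf V')$.

**Theorem 3 (Almost optimal rounding).** Let $\mathbf Z\in\mathbb G$, and let $\mathbf Z^\circ\in\mathcal S$ be any point with $\rho:=d_2(\mathbf Z,\mathbf Z^\circ)\le1/(100L)$. Then Algorithm 1 is well defined, $\mathbf Z^\natural\in\mathcal S$, and
$$\max\{d_2(\mathbf Z^\natural,\mathbf Z),\ d_2(\mathbf Z^\natural,\mathbf Z^\circ)\}\le(1+9L\rho)\,\rho .$$

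Choosing $\mathbf Z^\circ$ nearest to $\mathbf Z$ shows that the algorithm solves the nonconvex nearest-system problem up to a factor $1+9L\rho$. Choosing the true system shows that rounding barely increases the identification error.

**Corollary 3 (Parametric tracking).** Let a system satisfy $d_2(\mathcal B_t^L,\mathcal B_{t+1}^L)\le c$, and let any estimator provide $\hat{\mathbf Z}_t$ with $d_2(\hat{\mathbf Z}_t,\mathbf Z_t(\mathcal B))\le r_t$. If $r_t+8Lc\le1/(100L)$, then
$$d_2\big(\hat{\mathbf Z}_t^\natural,\mathbf Z_t(\mathcal B)\big)\le1.1\,r_t+17Lc .$$

*Proof.* Take $\mathbf Z^\circ$ from Corollary 1. Theorem 3 and the triangle inequality give the bound $1.09(r_t+8Lc)+8Lc$. ∎

For example, one can run GREAT with $L$ and $L+1$ samples, under its assumptions for both lengths, and round at each step. The resulting models inherit its convergence rate. Section V-A shows that a term of order $Lc$ is unavoidable for any LTI-valued estimator.

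**Remark 1 (Computation).** Under the hypothesis of Theorem 3, $\|\mathcal D\|\le2$ and $\|\mathcal D^\dagger\|\le5L$. Conjugate gradients therefore solves Step 1 in $O(L)$ iterations per digit of accuracy. Step 2 is a contraction with ratio below $1/2$. Each iteration of either step costs $O(q^3L^3)$ operations.

### D. Poles and structural properties

Because Lemma 2 preserves the coefficients, it certifies any approximate solution of the classical shift equation.

**Corollary 4 (Shift equation without separation).** Let $V\in\mathbb R^{q(L+1)\times k}$ have orthonormal columns, and let $A$ be any matrix with $\|S_1V-S_0VA\|_F\le\epsilon\le1/(6L)$. Then some $C$ satisfies
$$\big\|V-\operatorname{col}(C,CA,\dots,CA^L)\big\|_F\le6L\epsilon .$$
If $q=1$, the solutions of the recurrence with characteristic polynomial $\det(zI-A)$ form a subspace of $\mathbb R^{L+1}$ within chordal distance $6L\epsilon$ of $\operatorname{im}V$.

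*Proof.* Use Lemma 2 with $U=S_0V$, $E^0=I$ and $E^1=A$. The matrix $\tilde V=(I+\xi)V$ has rank $k$ and satisfies $S_1\tilde V=S_0\tilde VA$. It is therefore an observability matrix of $A$. The last claim follows from the Cayley–Hamilton theorem and a dimension count. ∎

The exponentials computed by ESPRIT thus reproduce the signal subspace whenever the residual is small, however closely their frequencies cluster.

Each point of $\mathcal S$ has a pencil $(E_0,E_1)$, defined by $S_iV=UE_i$ up to changes of the two bases. For an LTI system, use the coordinates $(x,v_0,\dots,v_L)$. Then $E_0$ returns $(x,v_0,\dots,v_{L-1})$ and $E_1$ returns $(Ax+Bv_0,v_1,\dots,v_L)$. Hence $\lambda E_0-E_1$ loses row rank exactly when $[\lambda I-A\ \ B]$ does. Controllability, stabilizability and, for $m=0$, pole locations are therefore properties of the pencil.

**Corollary 5 (Distance problems).** Let $\mathcal P$ be a set of $d\times(d+m)$ pencils that is invariant under changes of bases. Let $\mathcal S_{\mathcal P}$ consist of the points of $\mathcal S$ whose pencil lies in $\mathcal P$. For $\mathbf Z=(\mathbf U,\mathbf V)\in\mathbb G$, put
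$$\mu=\inf_{(E_0,E_1)\in\mathcal P}\ \max_i\|S_iV-UE_i\|_F .$$
If $\mu\le1/(6L)$, then $\mu/\sqrt2\le\operatorname{dist}(\mathbf Z,\mathcal S_{\mathcal P})\le8L\mu$.

For $\mathbf Z\in\mathcal S$, the number $\mu$ is an unstructured distance between pencils. Small behavioral distances to uncontrollability or instability are thus determined by ordinary matrix nearness problems, up to a factor $O(L)$.

## V. Case studies: optimality of the bounds

### A. A rotating gain

Let $m=p=1$, $k=0$ and $y_t=\tan(\nu t)v_t$, with $\nu>0$ small and $\nu/\pi$ irrational. Each window is a direct sum of $L$ lines in the plane, so the drift is $c=\sqrt L\sin\nu$. An LTI window repeats a single line. The squared distance to the LTI windows is therefore
$$\min_\phi\sum_{j=0}^{L-1}\sin^2(\nu j-\phi)=\frac12\Big(L-\frac{\sin L\nu}{\sin\nu}\Big)=(1+o(1))\,\frac{L^2-1}{12}\,c^2$$
as $\nu\to0$. The frozen-model error of order $Lc$ in Corollaries 1–3 is necessary.

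### B. Subspaces far from every time-varying system

Keep $m=p=1$ and $k=0$, and let $L\ge2$. For $0\le a,b\le L$, define
$$M'_{ab}=\frac{b+1}{a-b}\ \ (a>b),\qquad M'_{ab}=\frac{L-b}{b-a}\ \ (a<b),\qquad M'_{aa}=0 .$$
Let $M$ be the leading $L\times L$ submatrix. With the shifts acting on scalar signals, direct substitution gives
$$S_0M'=MS_0,\qquad S_1M'-MS_1=H,$$
where $H_{ab}=1/(a+1-b)$ for $b\ne a+1$ and $H_{a,a+1}=0$. Hilbert's inequality gives $\|H\|\le\pi$. Summing squares along rows gives $\|H\|_F\le\pi\sqrt{L/3}$.

Consider the constant sequence $\hat{\mathbf U}_t=\{(v,y):y=\nu Mv\}$. Inserting the graph of $\nu M'$ in (5) shows that $\varepsilon_\ast\le\nu\|H\|_\ast$.

A window of any system of order zero is the graph of a diagonal matrix $D$. Only $D=O(\nu)$ can be at distance $O(\nu)$, so (3) yields
$$\delta_\ast\ge(1-o(1))\,\nu\min_{D\text{ diagonal}}\|M-D\|_\ast\qquad(\nu\to0).$$
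Since $M$ has zero diagonal, the minimum is $\|M\|_F$ in the Frobenius norm and at least $\|M\|/2$ in the spectral norm. The two diagonals next to the main one give $\|M\|_F^2\ge2(L-1)^3/3$. Moreover,
$$\|M\|\ge\frac{\mathbf 1^\top M\mathbf 1}{L}=\frac1L\sum_{j=1}^{L}\frac{(L-j)(L+1-j)}{j}\ge L(\ln L-2).$$
Therefore
$$\liminf_{\nu\to0}\frac{\delta_2}{\varepsilon_2}\ge\frac{L-1}{\pi},\qquad \liminf_{\nu\to0}\frac{\delta_\infty}{\varepsilon_\infty}\ge\frac{L(\ln L-2)}{2\pi}.$$
Both orders in Theorem 1 are optimal. The logarithm is the classical cost of triangular truncation [24].

### C. A point of large curvature

Let $m=1$, $p=2$ and $k=L\ge4$. Consider the shift-invariant behavior with input $v$ and outputs $y,z$ defined for $t\ge0$ by
$$y_{t+L}=y_{t+L-1}+\frac{s}{\sqrt L}\sum_{j=0}^{L-1}v_{t+j},\qquad z_t=\frac{s}{\sqrt L}\,y_{t+L-1}-s^2\sum_{j=0}^{L-1}\frac{L-1-j}{L}\,v_{t+j}.$$
These equations imply $z_{t+1}=z_t+s^2v_t$. The windows of $L$ and $L+1$ samples thus have dimensions $2L$ and $2L+1$, and they form a point $\mathbf Z^s\in\mathcal S$. In the shorter window, $v$ and $y$ are free and
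$$z=\frac{s}{\sqrt L}\,y_{L-1}\mathbf 1+s^2\Gamma v,\qquad \Gamma_{ij}=1_{\{j<i\}}-\frac{L-1-j}{L}.$$

To leading order, the shorter window contributes $s^2$ to $d_2(\mathbf Z^s,\mathbf Z^0)^2$. The equations for $y$ and $z$ in the longer window contribute $s^2/2$ and $s^2(L+1)/(2L)$. Hence $d_2(\mathbf Z^s,\mathbf Z^0)^2\le3s^2$ for small $s$.

By Lemma 4, the tangent space at $\mathbf Z^0$ is $\ker\mathcal D$. The blocks of a tangent vector that map $v$ to $z$ satisfy $S_iX^{zv}=Y^{zv}S_i$ for $i=0,1$. These equations make $X^{zv}$ Toeplitz, with its first and last columns zero off the diagonal. So $Y^{zv}$ is a multiple of the identity.

The corresponding block of the projection onto the shorter window of $\mathbf Z^s$ is $s^2\Gamma+O(s^3)$. The squared Frobenius norm of the off-diagonal part of $\Gamma$ is
$$\sum_{j=0}^{L-1}\frac{(L-1-j)(j+1)^2+j(L-1-j)^2}{L^2}\ge\frac{(L-1)^2(L-2)}{6L}\ge\frac{L^2}{25}.$$
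Thus $\mathbf Z^s-\mathbf Z^0$ is at distance at least $Ls^2/5-O(s^3)$ from the tangent space. By (4), the reach is at most $8/L$. The order in Theorem 2 is optimal.

## VI. Conclusions

Approximately consistent windows are close to the windows of a system of the same order, with a constant determined by the window length alone. Grassmannian drift therefore has a frozen-time interpretation, and subspace tracking guarantees extend to state-space models.

These statements concern finite-window behavior. They do not bound errors in poles or matrix entries, which may remain ill conditioned. Algorithm 1 uses only the current estimate, whereas the time-varying realization in Theorem 1 also uses future windows. Natural next questions are whether that realization can be computed with a fixed delay, and whether the reach improves when $k$ is small compared with $L$.

## Appendix

### Proof of Lemma 1

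Index the $q\times q$ blocks of every matrix by absolute times $(a,b)$. The rows and columns of $\xi_t$ range over $[t,t+L]$, and those of $\eta_t$ over $[t,t+L-1]$. The matrix $G_t^i$ has rows in $[t+i,t+i+L-1]$ and columns in $[t,t+L]$. Extend it by zero to all $(a,b)$. Define, block by block,
$$\begin{aligned}
a<b:&\qquad \tilde\eta_t=\sum_{s<t}(G_s^0-G_s^1),&\quad \tilde\xi_t&=G_t^0+\tilde\eta_t,\\
a\ge b:&\qquad \tilde\eta_t=\sum_{s\ge t}(G_s^1-G_s^0),&\quad \tilde\xi_t&=G_t^1+\tilde\eta_{t+1}.
\end{aligned}$$
Each sum has finitely many nonzero terms. In both cases, $\tilde\xi_t-\tilde\eta_{t+i}=G_t^i$ for $i=0,1$. Let $\xi_t$ and $\eta_t$ be the restrictions to their index ranges.

The product $\eta_tS_0$ has a zero column at $b=t+L$, and $\eta_{t+1}S_1$ has one at $b=t$. To obtain (6), we must therefore check two boundary conditions:

- For $a<t+L$, we have $\tilde\eta_t(a,t+L)=0$, because no $G_s^i$ with $s<t$ has a column at $t+L$.
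- For $a>t$, we have $\tilde\eta_{t+1}(a,t)=0$, because no $G_s^i$ with $s>t$ has a column at $t$.

This proves (6). The construction is linear and commutes with time shifts.

Let $\gamma=\sup_{s,i}\|G_s^i\|_\ast$. Above the diagonal, only $s\ge t-L+1$ contribute to $\xi_t$ or $\eta_t$. On and below it, only $s\le t+L-1$ contribute to $\eta_t$. For $\xi_t$, only $s\le t+L$ contribute, and $G^1_{t+L}$ has no row in the window. Hence each of $\xi_t,\eta_t$ is the strictly upper part of one matrix plus the lower part of another, where each matrix is a signed sum of at most $2L$ zero-padded submatrices of the $G_s^i$. Both matrices have norm at most $2L\gamma$.

In the Frobenius norm the two parts are orthogonal, which gives $\sqrt8L\gamma$.

For the spectral norm, bisect the index range repeatedly. This writes the strictly upper part of a matrix as a sum of at most $\lceil\log_2(L+1)\rceil\le\log_2(2L)$ direct sums of its submatrices. The lower part is the matrix minus its strictly upper part. The resulting bound is $2L(2\log_2(2L)+1)\gamma\le K_\infty\gamma$. ∎

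### Proof of Lemma 2

Put $\Delta_t^i=(S_iV_t-U_{t+i}E_t^i)V_t^\top$. Then $\|\Delta_t^i\|_\ast\le\epsilon$ and $(S_i-\Delta_t^i)V_t=U_{t+i}E_t^i$.

On the Banach space of bounded sequences with norm $\sup_t\max\{\|\xi_t\|_\ast,\|\eta_t\|_\ast\}$, consider the affine map
$$(\xi,\eta)\longmapsto\mathcal R\Big(\big(-(I+\eta_{t+i})\Delta_t^i\big)_{t,i}\Big).$$
By Lemma 1, its Lipschitz constant and the norm of its value at zero are at most $K_\ast\epsilon<1/2$. It therefore has a fixed point of norm at most $2K_\ast\epsilon$. By (6), this fixed point satisfies
$$S_i(I+\xi_t)=(I+\eta_{t+i})(S_i-\Delta_t^i).$$
Multiplying by $V_t$ gives (7). For constant data, all iterates starting from zero are constant. ∎

### Proof of Lemma 3

*Part I: reduction to a regular sequence.* Write $S_iV_t=U_{t+i}E_t^i$. Perturb each $d\times(d+m)$ matrix $E_t^0$ by at most $\epsilon$ so that it has full row rank, and apply Lemma 2. As $\epsilon$ is arbitrary, we may assume that $S_0\mathbf V_t=\mathbf U_t$. Then
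$$\mathbf K_t=\{\omega\in\mathbb R^q:(0,\dots,0,\omega)\in\mathbf V_t\}$$
has dimension $m$.

Choose an orthogonal matrix $\Omega_{t+L}$, arbitrarily close to $I_q$, such that $\Omega_{t+L}\mathbf K_t$ contains no nonzero vector with zero input component. Apply $\Omega_s$ to the sample at time $s$ in every window. This preserves consistency. We may therefore assume that
$$\mathbf V_t\to\mathbf U_t\times\mathbb R^m,\qquad w\mapsto(S_0w,v_{t+L}) \tag{10}$$
is injective, and hence bijective. For a constant sequence, all these choices can be made constant.

*Part II: construction of the state.* Call a signal on $[t,\infty)$ a *solution from time $t$* if its window on $[s,s+L]$ lies in $\mathbf V_s$ for every $s\ge t$. By (10) and consistency, each initial window in $\mathbf U_t$ and each choice of later inputs determine exactly one solution.

For $v\in\mathbb R^m$, let $g_s(v)$ be the solution from time $s-L$ with zero initial window, input $v$ at time $s$, and zero input afterwards. Extended by zero into the past, it is a solution from every time. The signals $g_t,\dots,g_{t+L-1}$ show that all $mL$ input coordinates are free in $\mathbf U_t$. The zero-input solutions from time $t$ therefore form a space $\mathcal X_t$ of dimension $d-mL=k$.

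For $x\in\mathcal X_t$, let $A_tx$ be its restriction to $[t+1,\infty)$, and let $C_tx$ be its output at time $t$. Let $B_tv$ be the restriction of $g_t(v)$ to $[t+1,\infty)$, and let $D_tv$ be its output at time $t$. Bases of the spaces $\mathcal X_t$ turn these maps into matrices.

The trajectory of this model from state $x$ at time $t$ is $x+\sum_{s\ge t}g_s(v_s)$, which is a solution. An element of $\mathcal X_t$ is determined by its first $L$ outputs, so the model is observable in $L$ steps. Its windows are contained in $\mathbf U_t$ and $\mathbf V_t$ and have the same dimensions, so they equal them. For a constant sequence, choosing the bases as time shifts of one another makes the matrices constant. ∎

### Proof of Theorem 1

Suppose that $\sup_td_\ast(\hat{\mathbf U}_t,\mathcal B_t^L)\le r$. Insert an orthonormal basis of $\mathcal B_t^{L+1}$ in (5). By consistency, each of the two blocks has norm at most $r$. Hence $\varepsilon_\ast\le\sqrt2\,r$, which proves the lower bound.

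For the upper bound, first assume $K_\ast\varepsilon_\ast<1/2$. This holds for $\ast=2$ when $\varepsilon_2\le1/(6L)$. Let $V_t$ attain the minimum in (5), and put $E_t^i=\hat U_{t+i}^\top S_iV_t$. Lemma 2 and (1) give a consistent sequence whose first components are within $2K_\ast\varepsilon_\ast$ of $\hat{\mathbf U}_t$. Lemma 3 then yields $\delta_\ast\le2K_\ast\varepsilon_\ast$. Both lemmas preserve time invariance.

If $K_\infty\varepsilon_\infty\ge1/2$, the claimed gap bound is at least one. It then holds for any LTI system that is observable in $L$ steps, and such a system exists because $k\le pL$. ∎

### Proof of Lemma 4

Given $W=(W_0,W_1)$, use Lemma 1 with constant data to solve $S_i\xi-\eta S_i=U_\perp W_iV^\top$. Then $\|\xi\|_F,\|\eta\|_F\le\sqrt8L\|W\|_F$. The linear map
$$\mathcal JW=(V_\perp^\top\xi V,\ U_\perp^\top\eta U)$$
thus has norm at most $4L$. Multiplying the equations by $U_\perp^\top$ on the left and by $V$ on the right gives
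$$(\mathcal D\mathcal JW)_i=W_i-R_i\,V^\top\xi V+U_\perp^\top\eta U_\perp\,R_i .$$
Therefore $\|\mathcal D\mathcal J-I\|\le6L\|R\|_F<1$, and $\mathcal J(\mathcal D\mathcal J)^{-1}$ is a right inverse of $\mathcal D$ with the stated bound. The pseudoinverse has the smallest norm among right inverses. ∎

### Proof of Theorem 2

At $\mathbf Z\in\mathcal S$ we have $R=0$. By (8), Lemma 4 and the implicit function theorem, $\mathcal S$ is a submanifold with tangent space $\ker\mathcal D$. With $n=pL-k$, its dimension is
$$dn+(d+m)(n+p)-2(d+m)n=qk+mp .$$
In the embedding of Section II-C, a tangent vector $(X,Y)$ occupies the off-diagonal blocks of the two projections. This identification is an isometry.

Let $\mathbf Z'\in\mathcal S$. Put $\alpha=d_2(\mathbf U,\mathbf U')$, $\beta=d_2(\mathbf V,\mathbf V')$ and $r^2=\alpha^2+\beta^2$. Let $\Pi=P_{\mathbf U'}-P_{\mathbf U}$ and $\Theta=P_{\mathbf V'}-P_{\mathbf V}$. The off-diagonal part of $\mathbf Z'-\mathbf Z$ is $\zeta=(V_\perp^\top\Theta V,\ U_\perp^\top\Pi U)$. Expanding
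$$U_\perp^\top(P_{\mathbf U}^\perp-\Pi)\,S_i\,(P_{\mathbf V}+\Theta)V=0$$
gives $(\mathcal D\zeta)_i=U_\perp^\top\Pi S_i\Theta V$. Since $\|U_\perp^\top\Pi\|_F=\alpha$ and $\|\Theta V\|_F=\beta$, Lemma 4 yields
$$\operatorname{dist}(\zeta,\ker\mathcal D)\le4L\sqrt2\,\alpha\beta\le\sqrt8\,Lr^2 .$$

The two diagonal blocks of $\Pi$ are semidefinite with traces $\pm\alpha^2$. Those of $\Theta$ are semidefinite with traces $\pm\beta^2$. The diagonal part of $\mathbf Z'-\mathbf Z$ therefore has norm at most $(\alpha^4+\beta^4)^{1/2}\le r^2$. Altogether,
$$\operatorname{dist}(\mathbf Z'-\mathbf Z,\,T_{\mathbf Z}\mathcal S)\le\sqrt{8L^2+1}\;r^2\le3Lr^2 .$$
Criterion (4) completes the proof. ∎

### Proof of Theorem 3

Since $S_i\mathbf V^\circ\subseteq\mathbf U^\circ$,
$$R_i=U_\perp^\top S_iP_{\mathbf V^\circ}^\perp V+U_\perp^\top P_{\mathbf U^\circ}S_iP_{\mathbf V^\circ}V .$$
Thus $\|R_i\|_F\le\sqrt2\rho$ and $\|R\|_F\le2\rho$. By Lemma 4, $\mathcal D$ is onto and $\|\mathcal D^\dagger\|\le5L$.

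Write $\mathbf Z^\circ=\mathbf Z[\zeta^\circ]$, where $\|\zeta^\circ\|_F\le\rho/\sqrt{1-\rho^2}$. Equation (8) gives
$$\zeta=\mathcal D^\dagger\mathcal D\zeta^\circ-\mathcal D^\dagger Q(\zeta^\circ).$$
Both $\mathcal D^\dagger\mathcal D$ and $I-\mathcal D^\dagger\mathcal D$ are orthogonal projections, and $\|Q(\zeta^\circ)\|_F\le\|\zeta^\circ\|_F^2/\sqrt2$. Hence
$$\max\{\|\zeta\|_F,\|\zeta-\zeta^\circ\|_F\}\le\|\zeta^\circ\|_F+\frac{5L}{\sqrt2}\|\zeta^\circ\|_F^2\le\rho+4L\rho^2\le1.04\rho .$$
By (3), $\mathbf Z[\zeta]$ is within $\rho+4L\rho^2$ of both $\mathbf Z$ and $\mathbf Z^\circ$.

Because $\mathcal D\zeta=-R$, we have $\Phi(\zeta)=-Q(\zeta)$. By (9), the residuals in Step 2 are at most $\|\zeta\|_F^2/2\le0.55\rho^2$. Lemma 2 applies and moves the pair into $\mathcal S$ by at most $8L\cdot0.55\rho^2\le5L\rho^2$. The triangle inequality gives both bounds. ∎

### Proof of Corollary 5

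Apply Lemma 2 to a pencil that nearly attains $\mu$. By (7), the corrected pair has that same pencil, so it lies in $\mathcal S_{\mathcal P}$. This proves the upper bound.

For the lower bound, let $\mathbf Z'\in\mathcal S_{\mathcal P}$ be at distance $r$ from $\mathbf Z$. The claim is trivial if $r\ge1$. Otherwise $U^\top U'$ and $V'^\top V$ are invertible, so the pencil
$$E_i=(U^\top U')(U'^\top S_iV')(V'^\top V)=U^\top S_iP_{\mathbf V'}V$$
belongs to $\mathcal P$. Its residual is
$$S_iV-UE_i=S_iP_{\mathbf V'}^\perp V+P_{\mathbf U}^\perp P_{\mathbf U'}S_iP_{\mathbf V'}V,$$
whose Frobenius norm is at most $d_2(\mathbf V,\mathbf V')+d_2(\mathbf U,\mathbf U')\le\sqrt2\,r$. ∎

## References

[1] J. C. Willems, "From time series to linear system, Part I," *Automatica*, vol. 22, 1986.

[2] I. Markovsky and F. Dörfler, "Behavioral systems theory in data-driven analysis, signal processing, and control," *Annu. Rev. Control*, vol. 52, 2021.

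[3] A. Padoan, J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "Behavioral uncertainty quantification for data-driven control," *Proc. IEEE CDC*, 2022.

[4] A. Fazzi and I. Markovsky, "Distance problems in the behavioral setting," *Eur. J. Control*, vol. 74, 2023.

[5] A. Padoan and J. Coulson, "Distances between finite-horizon linear behaviors," arXiv:2503.22849.

[6] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "GREAT: Grassmannian REcursive Algorithm for Tracking & online system identification," arXiv:2412.09052.

[7] S. Bharadwaj, B. Mishra, C. Mostajeran, A. Padoan, J. Coulson, and R. Banavar, "Min-max Grassmannian optimization for online subspace tracking," arXiv:2604.00825.

[8] D. Jin and J. Coulson, "Online subspace learning on flag manifolds for system identification," arXiv:2511.06416.

[9] D. Jin and J. Coulson, "On the sensitivity of the subspace predictor to behavioral perturbations," arXiv:2603.17256.

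[10] R. Roy and T. Kailath, "ESPRIT: Estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 37, 1989.

[11] P. Van Overschee and B. De Moor, *Subspace Identification for Linear Systems*. Kluwer, 1996.

[12] S. Oymak and N. Ozay, "Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[13] "Non-asymptotic error analysis of subspace identification for deterministic systems," arXiv:2412.16761.

[14] W. Li, W. Liao, and A. Fannjiang, "Super-resolution limit of the ESPRIT algorithm," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] Z. Alkhoury, M. Petreczky, and G. Mercère, "Comparing global input-output behavior of frozen-equivalent LPV state-space models," arXiv:1703.03679.

[16] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*. Kluwer, 1998.

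[17] S. A. Strømme, "On parametrized rational curves in Grassmann varieties," in *Space Curves*, Lecture Notes in Math. 1266. Springer, 1987.

[18] M. S. Ravi and J. Rosenthal, "A smooth compactification of the space of transfer functions with fixed McMillan degree," *Acta Appl. Math.*, vol. 34, 1994.

[19] P. Van Dooren and P. Dewilde, "The eigenstructure of an arbitrary polynomial matrix: Computational aspects," *Linear Algebra Appl.*, vol. 50, 1983.

[20] A. Edelman and H. Murakami, "Polynomial roots from companion matrix eigenvalues," *Math. Comp.*, vol. 64, 1995.

[21] F. M. Dopico, P. W. Lawrence, J. Pérez, and P. Van Dooren, "Block Kronecker linearizations of matrix polynomials and their backward errors," *Numer. Math.*, vol. 140, 2018.

[22] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[23] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," *SIAM Rev.*, vol. 15, 1973.

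[24] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.
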